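\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mx}[1]{\boldsymbol{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{On the Number of Phases Needed to Represent Correlated Phase Type Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two phase type distributions can be correlated by coupling their entry states, or by letting the exit state of one select the entry state of the other. We determine asymptotically how many phases these two compositions need. For any two fixed phase type marginals without mass at zero, and for either sign, the best correlation with $n$ phases per marginal differs from the Fr\'echet bound by $(C+o(1))/n$, with an explicit constant $C$. The optimum is taken over all representations, including those with cycles. For exponential marginals we show that the representation of Buchholz for positive correlation is optimal up to $O(\log n)$ phases, and that for negative correlation the order used by Bladt and Nielsen can be reduced asymptotically by a factor of about $0.930$ and no further. Finally, a \textit{Markovian Arrival Process} (MAP) with a fixed phase type marginal needs $\Theta(\eps^{-3/2})$ states to bring its lag-one autocorrelation within $\eps$ of either Fr\'echet bound. The earlier construction for exponential marginals has $\Theta(\eps^{-2})$ states.
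\end{abstract}

\section{Introduction}

\textit{Phase type distributions} (PHDs) keep a stochastic model Markovian, and the price is paid in states. This price rises when durations are correlated. A small representation of a distribution carries little information about the value that will be realized, so strong correlation requires a larger representation of the same distribution. The question is how much larger it has to be.

For exponential marginals, Buchholz \cite{Bu21} improved a construction of Bladt and Nielsen \cite{BlNi10}. His representation with $n$ phases reaches the correlation $\rho^{+(n)}$ defined by
\begin{equation}\label{eq:buchholz}
\rho^{+(1)}=0,\qquad \rho^{+(n+1)}=\rho^{+(n)}+\tfrac14\bigl(1-\rho^{+(n)}\bigr)^2 ,
\end{equation}
so that $1-\rho^{+(n)}\sim 4/n$. He used it as a building block for hyperexponential and Erlang distributions and for \textit{Markovian Arrival Processes} (MAPs). He left open whether fewer phases suffice, how to find good representations of large order for negative correlation, and whether the MAPs can be made smaller.

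We extend this result to all phase type marginals without mass at zero and to both signs of the correlation, and we prove matching lower bounds. The marginals are always represented exactly. The main result, Theorem~\ref{th:main}, gives the first-order behavior of the best correlation in the two compositions of \cite{Bu21}. For negative correlation of exponential distributions, and for positive correlation of hyperexponential and Erlang distributions, the resulting representations are asymptotically smaller than those of \cite{BlNi10,Bu21}. For positive correlation of exponential distributions, Theorem~\ref{th:exp} shows that at most $O(\log n)$ of the $n$ phases in (\ref{eq:buchholz}) can be saved. We do not decide whether (\ref{eq:buchholz}) is exactly optimal. For MAPs, Theorem~\ref{th:map} lowers the exponent in the number of states from $2$ to $3/2$ and shows that $3/2$ is best possible.

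Section~\ref{sec:model} fixes the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:grid} contains the construction and the main theorem. Sections~\ref{sec:pos} and~\ref{sec:neg} treat positive and negative correlation, Section~\ref{sec:map} treats MAPs, and Section~\ref{sec:examples} gives examples. The proofs are in the appendix.

\section{Basic Model}\label{sec:model}

A representation $(\mx\pi,\mx D)$ of order $n$ consists of a probability vector and a non-singular sub-generator on the states $1,\ldots,n$. We put no restriction on the structure of $\mx D$. Let $J_t$ be the Markov chain, $0$ its absorbing state, $\mu_{ij}$ ($j\ne i$, $j=0$ allowed) its transition rates and $X$ the absorption time. The subscript in $E_i$, $P_i$ and $\Var_i$ indicates a start in state $i$. We write
\[
m(i)=E_i(X),\qquad m(0)=0,\qquad Z=m(J_0)=E(X\mid J_0).
\]
Let $F$ be the distribution function of $X$, $\bar F=1-F$, and $f$ the density. All PHDs in this paper have no mass at zero. The density is analytic on $[0,\infty)$ and positive on $(0,\infty)$, and its Laplace transform is rational with a unique pole of maximal real part \cite{OC90}. Hence there are integers $k,l\ge0$ and constants $c_0,c_1,\eta>0$ with
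\begin{equation}\label{eq:density}
f(x)\sim c_0x^{k}\quad(x\to0),\qquad f(x)\sim c_1x^le^{-\eta x}\quad(x\to\infty).
\end{equation}

Let $Y$ be a second phase type variable with distribution function $G$ and density $g$. In the \textit{parallel composition} the two entry states are drawn from any coupling of $\mx\pi_X$ and $\mx\pi_Y$, and the chains then run independently. Therefore
\begin{equation}\label{eq:product}
E(XY)=E(Z_XZ_Y).
\end{equation}
In the \textit{sequential composition} the entry state for $Y$ is drawn from a distribution that depends on the exit state for $X$. Then (\ref{eq:product}) holds with $Z_X$ replaced by the mean of $X$ given its exit state. After unreachable states are deleted, time reversal gives a representation of the same distribution and order in which entry and exit states have exchanged their probabilities and conditional means \cite[Theorem~2]{Bu21}. The two compositions thus reach the same correlations, and we work with the parallel one.

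We denote by $\rho^+_{n_X,n_Y}$ and $\rho^-_{n_X,n_Y}$ the supremum and infimum of the correlation coefficient over all representations of $F$ and $G$ of orders at most $n_X$ and $n_Y$, and over all couplings. Every value strictly between the two is reached by mixing a coupling with the independent one. Define
\[
\tau^+=G^{-1}\circ F,\qquad \tau^-=G^{-1}\circ\bar F .
\]
The Fr\'echet bounds $\rho^\pm_\infty$ are the correlation coefficients of the pairs $(X,\tau^\pm(X))$. They are the extreme values over all bivariate distributions with marginals $F$ and $G$. The standard deviations are denoted by $\sigma_X$ and $\sigma_Y$.

\section{Related Work}\label{sec:related}

Bladt and Nielsen \cite{BlNi10} represent the exponential distribution with the rates $1,\ldots,n$. They reach the correlations $1-\frac1n\sum_{i\le n}i^{-1}$ and $1-\sum_{i\le n}i^{-2}$. He, Zhang and Vera \cite{HeZV12} prove that these values are extreme under additional conditions on the row and column sums of the matrices involved. Buchholz \cite{Bu21} drops these conditions and obtains (\ref{eq:buchholz}) by optimizing one appended phase at a time. For negative correlation he improves on \cite{BlNi10} for $n=3$. His paper is the closest to ours.

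Parallel compositions with a common entry state are also studied in \cite{Bl21}. In MAP fitting, representations of a given marginal are transformed or enlarged to widen the range of correlations \cite{BFK13,MeTe12}. The method of \cite{Ho13} matches the lag-one autocorrelation together with a few moments, but not the whole marginal. We are not aware of earlier results that give the optimal constant or exponent for the problems considered here.

Several of our tools are known. The extension in Theorem~\ref{th:extension} is, for equal rates, the Erlang tail of \cite[Lemma~6]{HoTe15}. Products of the same kind with unequal rates occur in \cite{HeZh06}, and the exponential case is in \cite{Bu21}. Describing a grid by a point density and optimizing that density is the standard method of high-resolution quantization \cite{GrNe98}.

Our lower bounds start from the martingale $t+m(J_t)$, which Aldous and Shepp \cite{AlSh87} used to prove $\Var(X)\ge E(X)^2/n$. Applied to each entry state, their inequality gives $1-\rho^+_{n,n}\ge2/(n+1)$ for exponential marginals, which is half the true value asymptotically. O'Cinneide \cite{OC91} extended their theorem to the convex order. Lemma~\ref{le:ladder} is a form of the comparison behind these results, and Lemma~\ref{le:local} is a localized version of the Aldous--Shepp inequality.

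\section{Generation of Representations from a Grid}\label{sec:grid}

Let $(\mx\alpha,\mx T)$ be any representation of $F$, let $p$ be its order, and put $\mx t=-\mx T\one$. Take a grid $0=x_0<x_1<\dots<x_r$ with steps $\delta_k=x_k-x_{k-1}$. We append a \textit{ladder} of new states $1,\ldots,r$. Ladder state $k$ moves to $k-1$ at rate $1/\delta_k$, and the exits of the $p$ old phases now lead to ladder state $r$. Define
\[
\mx\alpha_0=\mx\alpha,\qquad \mx\alpha_k=\mx\alpha_{k-1}(\mx I+\delta_k\mx T).
\]

\begin{theorem}\label{th:extension}
Assume $\delta_k\max_i|\mx T(i,i)|\le1$ for all $k$. Give ladder state $k$ the initial probability $\delta_k\mx\alpha_{k-1}\mx t$, and give the old phases the initial probabilities $\mx\alpha_r$. The result is a representation of $F$ of order $p+r$, and $P(Z>x_k)=\mx\alpha_k\one$ for $0\le k\le r$.
\end{theorem}

The new representation is acyclic if $(\mx\alpha,\mx T)$ is. To choose the grid, let $\lambda$ be a continuous probability density on $(0,\infty)$ with $\lambda(x)\ge c(1+x)^{-2}$ for some $c>0$. For given $n$ define $x_k$ and $r$ by
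\begin{equation}\label{eq:grid}
\int_0^{x_k}\lambda(x)\,dx=\frac kn,\qquad r=\max\{k: x_k\le\log^2n\}.
\end{equation}

We next need a measure of how well the entry state predicts $X$. A \textit{weight} is a continuous function $w:(0,\infty)\to(0,\infty)$ with $w(x)\le C(1+1/x)$ for some $C$. If $\varphi''=w$, then $\varphi$ extends continuously to $0$ and grows at most quadratically. The \textit{loss} of a representation is
\[
L_w=E\varphi(X)-E\varphi(Z).
\]
It does not depend on the choice of $\varphi$, because $E(X)=E(Z)$. Put
\[
W(x)=\int_x^\infty w(t)f(t)\,dt,\qquad
\kappa(F,w)=\frac12\left(\int_0^\infty\sqrt{W(x)}\,dx\right)^2 .
\]
By (\ref{eq:density}), $0<\kappa(F,w)<\infty$.

\begin{theorem}\label{th:loss}
Let $F$ be a PHD and $w$ a weight.
\begin{itemize}
\item[i)] Every sequence of representations of $F$ of orders at most $n$ satisfies $\liminf_{n\to\infty} nL_w\ge\kappa(F,w)$.
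\item[ii)] For large $n$, Theorem~\ref{th:extension} with the grid (\ref{eq:grid}) gives a representation of order at most $n$. It satisfies $nL_w\to\frac12\int_0^\infty W/\lambda$ and, with constants $c,C>0$ independent of $n$,
\begin{equation}\label{eq:cdf}
|P(Z>x)-\bar F(x)|\le \frac Cn\,e^{-cx}\qquad(x\ge0).
\end{equation}
\end{itemize}
\end{theorem}

The two parts match. For $0<\theta<1$, the density
\begin{equation}\label{eq:lambda}
\lambda(x)=(1-\theta)\frac{\sqrt{W(x)}}{\int_0^\infty\sqrt W}+\frac{\theta}{(1+x)^2}
\end{equation}
gives $\frac12\int W/\lambda\le\kappa(F,w)/(1-\theta)$.

For the correlation problem the appropriate weights are $|\tau'|$ for $X$ and $|(\tau^{-1})'|$ for $Y$, where $\tau=\tau^\pm$. The missing covariance is then the sum of the two losses and a non-negative coupling term. The estimate (\ref{eq:cdf}) makes the coupling term negligible, and this gives the main result.

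\begin{theorem}\label{th:main}
Let $F$ and $G$ be PHDs, fix a sign, and let $\tau=\tau^\pm$. As $\min(n_X,n_Y)\to\infty$,
\[
\bigl|\rho^\pm_\infty-\rho^\pm_{n_X,n_Y}\bigr|
=\frac{1+o(1)}{\sigma_X\sigma_Y}
\left(\frac{\kappa(F,|\tau'|)}{n_X}+\frac{\kappa(G,|(\tau^{-1})'|)}{n_Y}\right).
\]
This value is attained up to a factor $(1+o(1))/(1-\theta)$ by the representations defined by (\ref{eq:grid}) and (\ref{eq:lambda}). Their entry states are coupled in the same order of their means for the sign $+$, and in opposite order for the sign $-$.
\end{theorem}

In particular, if $F$ and $G$ have acyclic representations, then cycles bring no gain to first order.

\section{Positive Correlation}\label{sec:pos}

If $F=G$, then $\tau^+$ is the identity and $W=\bar F$. Theorem~\ref{th:main} becomes
\begin{equation}\label{eq:pos}
1-\rho^+_{n,n}\sim\frac{C_F}{n},\qquad
C_F=\frac1{\sigma_X^2}\left(\int_0^\infty\sqrt{\bar F(x)}\,dx\right)^2 .
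\end{equation}
So the least order that reaches the correlation $1-\eps$ is asymptotic to $C_F/\eps$. The exponential distribution has $C_F=4$, which shows that (\ref{eq:buchholz}) is optimal to first order among all representations. In this case we can also determine the order of the next term.

\begin{theorem}\label{th:exp}
For exponential marginals and all $n\ge3$,
\[
\frac4n-\frac{48\log n+18}{n^2}\ \le\ 1-\rho^+_{n,n}\ \le\ 1-\rho^{+(n)}=\frac4n-\frac{4\log n+O(1)}{n^2}.
\]
As $\eps\to0$, the least order that reaches the correlation $1-\eps$ is $4/\eps-\Theta(\log(1/\eps))$. The representation (\ref{eq:buchholz}) exceeds it by at most $11\log(1/\eps)+O(1)$ phases.
\end{theorem}

\section{Negative Correlation}\label{sec:neg}

For two exponential distributions with mean $1$, the map $\tau^-(x)=-\log(1-e^{-x})$ is its own inverse. With $u=e^{-x}$ we have $|(\tau^-)'(x)|=u/(1-u)$ and $W(x)=-\log(1-u)-u$. Theorem~\ref{th:main} gives
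\begin{equation}\label{eq:neg}
\rho^-_{n,n}=1-\frac{\pi^2}6+\frac{c_-+o(1)}n,\qquad
c_-=\left(\int_0^1\frac{\sqrt{-\log(1-u)-u}}{u}\,du\right)^2 .
\end{equation}
The construction of \cite{BlNi10} misses the Fr\'echet bound by $\sum_{i>n}i^{-2}\sim1/n$. The integrand in (\ref{eq:neg}) is not constant, so the Cauchy--Schwarz inequality yields
\[
c_-<\int_0^1\frac{-\log(1-u)-u}{u^2}\,du=\sum_{k\ge2}\frac1{k(k-1)}=1 .
\]
Hence that construction is suboptimal for every large $n$. Numerical integration gives $c_-\approx0.930$, so the best possible asymptotic saving is about $7\%$ of the phases.

\section{Stochastic Processes with a Given Marginal Distribution}\label{sec:map}

Consider a MAP $(\mx D_0,\mx D_1)$ with irreducible generator $\mx D_0+\mx D_1$, stationary at arrival epochs. Its marginal is the distribution of one inter-arrival time. Let $\rho^\pm_{\rm MAP}(N)$ be the supremum and infimum of the correlation of two consecutive inter-arrival times, over all such MAPs with marginal $F$ and at most $N$ states. The bounds $\rho^\pm_\infty$ now refer to $G=F$.

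In a MAP the entry state has to predict the inter-arrival time, and the exit state has to recall it. In \cite{Bu21} this is achieved by separating all $n$ paths of a representation. That takes $n(n+1)/2$ states, or about $8/\eps^2$ states for an exponential marginal and autocorrelation $1-\eps$.

It is enough to recall the value roughly. The ladder already has random fluctuations of order $n^{-1/2}$, so we merge the entry states into $O(\sqrt n)$ groups with similar means and use one copy of the representation for each group. This takes $O(n^{3/2})$ states. The next theorem shows that no MAP does better by more than a constant factor.

\begin{theorem}\label{th:map}
For every PHD $F$ there are constants $c,C>0$ such that, for both signs and all large $N$,
\[
c\,N^{-2/3}\le\bigl|\rho^\pm_\infty-\rho^\pm_{\rm MAP}(N)\bigr|\le C\,N^{-2/3}.
\]
If $F$ has an acyclic representation, the upper bound is achieved with an acyclic matrix $\mx D_0$.
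\end{theorem}

\section{Examples}\label{sec:examples}

We compare (\ref{eq:pos}) with the expansions of \cite{Bu21} for two equal marginals.

\subsection{Hyperexponential Distributions}

Let $\bar F(x)=\sum_i\alpha_ie^{-\mu_ix}$ with at least two branches. In \cite[Theorem~7]{Bu21} branch $i$ is expanded into $n_i$ phases, which gives $\sigma_X^2(1-\rho)=\sum_i\alpha_i(1-\rho^{+(n_i)})/\mu_i^2$. With the best division of $n$ phases among the branches,
\[
n\sigma_X^2(1-\rho)\to4\Bigl(\sum_i\frac{\sqrt{\alpha_i}}{\mu_i}\Bigr)^2
=\Bigl(\int_0^\infty\sum_i\sqrt{\alpha_ie^{-\mu_ix}}\,dx\Bigr)^2 .
\]
In (\ref{eq:pos}) the sum stands under the square root, so a ladder shared by all branches has a strictly smaller constant. For $\alpha_1=\alpha_2=\frac12$, $\mu_1=1$ and $\mu_2=2$, the asymptotic order drops from about $6.55/\eps$ to about $3.83/\eps$.

\subsection{Erlang Distributions}

For an Erlang distribution with $k$ stages, \cite{Bu21} expands every stage into $n$ phases and uses $\binom{n+k-1}{k}$ entry states to reach $\rho^{+(n)}$. The number of entry states for the correlation $1-\eps$ is therefore of order $\eps^{-k}$. By (\ref{eq:pos}), $(C_F+o(1))/\eps$ phases are necessary and sufficient for each fixed $k$. For $k=2$,
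\[
C_F=\tfrac12\Bigl(\int_0^\infty\sqrt{1+x}\,e^{-x/2}\,dx\Bigr)^2\approx5.48 .
\]

\section{Conclusions}

For parallel and sequential compositions of fixed phase type marginals, one ladder appended to each marginal is optimal to first order for either sign of the correlation. For MAPs with a fixed marginal, the number of states needed to come within $\eps$ of an extreme autocorrelation is of order $\eps^{-3/2}$.

These results are asymptotic. They do not decide whether (\ref{eq:buchholz}) is exactly optimal for each $n$, and they do not give the best constant for MAPs. The lower bounds do not cover the more general reward-based multivariate PHDs of \cite{Ku89}.

\begin{thebibliography}{99}

\bibitem{AlSh87} D.~Aldous and L.~Shepp. The least variable phase type distribution is Erlang. {\em Stochastic Models}, 3(3):467--473, 1987.

\bibitem{Bl21} Martin Bladt. A tractable class of multivariate phase-type distributions for loss modeling. arXiv:2110.05179, 2021.

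\bibitem{BlNi10} Mogens Bladt and B.~F. Nielsen. On the construction of bivariate exponential distributions with an arbitrary correlation coefficient. {\em Stochastic Models}, 26:295--308, 2010.

\bibitem{Bu21} P.~Buchholz. On the representation of correlated exponential distributions by phase type distributions. arXiv:2108.12223, 2021.

\bibitem{BFK13} P.~Buchholz, I.~Felko, and J.~Kriege. Transformation of acyclic phase type distributions for correlation fitting. In {\em ASMTA 2013}, LNCS 7984, pages 96--111. Springer, 2013.

\bibitem{GrNe98} R.~M. Gray and D.~L. Neuhoff. Quantization. {\em IEEE Trans. Inform. Theory}, 44(6):2325--2383, 1998.

\bibitem{HeZh06} Q.-M. He and H.~Zhang. Spectral polynomial algorithms for computing bi-diagonal representations for phase type distributions and matrix-exponential distributions. {\em Stochastic Models}, 22(2):289--317, 2006.

\bibitem{HeZV12} Q.-M. He, H.~Zhang, and J.~C. Vera. On some properties of bivariate exponential distributions. {\em Stochastic Models}, 28(2):187--206, 2012.

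\bibitem{Ho13} G.~Horv\'ath. Matching marginal moments and lag autocorrelations with MAPs. In {\em ValueTools}, 2013.

\bibitem{HoTe15} I.~Horv\'ath and M.~Telek. A constructive proof of the phase-type characterization theorem. arXiv:1502.00521, 2015.

\bibitem{Ku89} V.~G. Kulkarni. A new class of multivariate phase type distributions. {\em Oper. Res.}, 37(1):151--158, 1989.

\bibitem{MeTe12} A.~M\'esz\'aros and M.~Telek. A two-phase MAP fitting method with APH interarrival time distribution. In {\em Winter Simulation Conference}, 2012.

\bibitem{OC90} C.~A. O'Cinneide. Characterization of phase-type distributions. {\em Stochastic Models}, 6(1):1--57, 1990.

\bibitem{OC91} C.~A. O'Cinneide. Phase-type distributions and majorization. {\em Ann. Appl. Probab.}, 1(2):219--227, 1991.

\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{app:aux}

In the proofs, $c$ and $C$ are positive constants that may change from line to line. They may depend on the marginals and weights, and in the constructions on $(\mx\alpha,\mx T)$ and $\lambda$. They never depend on $n$ or $N$.

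For a grid $0=x_0<\dots<x_r$ put
\[
S_k=\sum_{j\le k}\delta_j\xi_j,\qquad v_k=\Var(S_k)=\sum_{j\le k}\delta_j^2,
\]
where the $\xi_j$ are independent exponential variables with mean $1$. In every representation, first-step analysis gives
\begin{equation}\label{eq:drift}
\sum_{j\ne i}\mu_{ij}\bigl(m(j)-m(i)\bigr)=-1\qquad(i\ne0).
\end{equation}

\begin{lemma}\label{le:ladder}
Take any representation of order $n$, and let $x_1<\dots<x_r$ $(r\le n)$ be the distinct values of $m(1),\ldots,m(n)$. If $m(i)=x_k$, then $E_i\varphi(X)\ge E\varphi(S_k)$ for every continuous convex $\varphi$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
The means agree, so it suffices to treat the functions $(x-a)_+$. By uniform approximation we may instead assume that $\varphi$ is convex with a bounded continuous derivative. Put $u_k(t)=E\varphi(t+S_k)$. Integration by parts in $\xi_k$ gives $u_k-u_{k-1}=\delta_ku_k'$. Moreover, $u_k'(t)=E\varphi'(t+S_k)$ is non-decreasing in $k$. The linear interpolation of $x_k\mapsto u_k(t)$ is therefore convex, and
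\[
u_l(t)-u_k(t)\ge u_k'(t)(x_l-x_k)\qquad(k\ge1,\ l\ge0).
\]
Define $k(j)$ by $m(j)=x_{k(j)}$. By (\ref{eq:drift}), $u'_{k(i)}+\sum_j\mu_{ij}(u_{k(j)}-u_{k(i)})\ge0$ for all $i\neq0$. Dynkin's formula for $u_{k(J_t)}(t)$ gives $E_i\varphi(X)=E_iu_0(X)\ge u_{k(i)}(0)$.
\end{proof}

For a weight $w=\varphi''$ define
\begin{align*}
B(y,x)&=\varphi(y)-\varphi(x)-\varphi'(x)(y-x)=\int_x^y(y-t)w(t)\,dt\\
&=(y-x)^2\int_0^1(1-u)\,w\bigl(x+u(y-x)\bigr)\,du .
\end{align*}
Then $L_w=EB(X,Z)$. Since $x+u(y-x)\ge(1-u)x$,
\begin{equation}\label{eq:Bupper}
0\le B(y,x)\le C(1+1/x)(y-x)^2 .
\end{equation}
The value $B(y,x)$ increases when either argument moves away from the other. Hence, if at least one of $x,y$ lies in a fixed compact subset of $(0,\infty)$,
\begin{equation}\label{eq:Blower}
B(y,x)\ge c\min\{1,(y-x)^2\}.
\end{equation}
Next, $E(S_k-x_k)^4=3v_k^2+6\sum_{j\le k}\delta_j^4\le9v_k^2$. The event $|S_k-x_k|>\eta$ thus contributes at most $9v_k^2/\eta^2$ to the variance $v_k$. Together with (\ref{eq:Bupper}) and the continuity of $w$, this gives
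\begin{equation}\label{eq:taylor}
EB(S_k,x_k)=\bigl(\tfrac12+o(1)\bigr)w(x_k)\,v_k\qquad(v_k\to0),
\end{equation}
uniformly over all grids and all $x_k$ in a compact subset of $(0,\infty)$. Finally, by Jensen's inequality every representation of $F$ satisfies
\begin{equation}\label{eq:moments}
Ee^{cZ}\le Ee^{cX}\le C,\qquad EZ^{-1/2}\le EX^{-1/2}\le C .
\end{equation}

\section{Proof of Theorem~\ref{th:extension}}

The matrices $\mx I+\delta_k\mx T$ are non-negative, and $\delta_k\mx\alpha_{k-1}\mx t=\mx\alpha_{k-1}\one-\mx\alpha_k\one$. So the initial probabilities are non-negative and sum to $1$. From $\delta_k(z\mx I-\mx T)+\mx I+\delta_k\mx T=(1+\delta_kz)\mx I$ we get
\[
\mx\alpha_{k-1}(z\mx I-\mx T)^{-1}\mx t
=\frac{\delta_k\mx\alpha_{k-1}\mx t+\mx\alpha_k(z\mx I-\mx T)^{-1}\mx t}{1+\delta_kz}.
\]
Applying this for $k=1,\ldots,r$ turns the Laplace transform of $F$ into that of the new representation. Ladder state $k$ has mean $x_k$, and the old phases have means larger than $x_r$. This gives the formula for $P(Z>x_k)$. \qed

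\section{Proof of Theorem~\ref{th:loss}}

\paragraph{Part i).}
We may pass to a subsequence on which $nL_w$ converges to a finite limit. Then $EB(X,Z)\to0$. By (\ref{eq:Blower}), $X-Z\to0$ in probability, so $Z$ converges in distribution to $F$. Use the grid of Lemma~\ref{le:ladder}. Since $f>0$, every open interval in $(0,\infty)$ eventually contains a grid point.

Fix $0<a<b$. It follows that $\max\{\delta_k:x_k\le b\}\to0$, and hence $v_k\to0$ uniformly for $x_k\le b$. Let
\[
W_n(x)=E\bigl(w(Z);\ a\le Z\le b,\ Z>x\bigr).
\]
This function is constant on each interval $[x_{j-1},x_j)$ and vanishes for $x\ge x_r$. Lemma~\ref{le:ladder}, (\ref{eq:taylor}) and the Cauchy--Schwarz inequality give
\[
L_w\ge\bigl(\tfrac12-o(1)\bigr)\sum_{j=1}^r\delta_j^2\,W_n(x_{j-1})
\ge\frac{1-o(1)}{2n}\left(\int_0^\infty\sqrt{W_n(x)}\,dx\right)^2 .
\]
For every $x$, $W_n(x)\to E(w(X);\,a\le X\le b,\,X>x)$. Apply Fatou's lemma, and then let $a\to0$ and $b\to\infty$.

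\paragraph{Part ii).}
The mass of $\lambda$ on $[\log^2n,\log^2n+1]$ is at least $c/\log^4n$. For large $n$ we therefore have $r+p\le n$ and $x_{r+1}\le\log^2n+1$. From (\ref{eq:grid}),
\begin{equation}\label{eq:steps}
\delta_k\le\frac Cn(1+x_k)^2,\qquad v_k\le\frac Cnx_k(1+x_k)^2\qquad(k\le r+1).
\end{equation}
So Theorem~\ref{th:extension} applies for large $n$, and $x_r\ge\log^2n-1$.

We first prove (\ref{eq:cdf}). The vector $\mx h=-\mx T^{-1}\one$ is positive and satisfies $\mx T\mx h\le-c\mx h$. Consider the operator norm $\|\mx A\|=\max_i\sum_j|\mx A(i,j)|\mx h(j)/\mx h(i)$. The non-negative matrices $\mx I+\delta_j\mx T$ and $e^{\delta_j\mx T}$ both have norm at most $e^{-c\delta_j}$, and their difference has norm at most $C\delta_j^2$. Replacing the factors one at a time gives
\[
|\mx\alpha_k\one-\bar F(x_k)|\le Cv_ke^{-cx_k}\qquad(k\le r).
\]
For $k<r$, $P(Z>x)$ is constant on $[x_k,x_{k+1})$, and $\bar F$ varies there by at most $C\delta_{k+1}e^{-cx_k}$. With (\ref{eq:steps}) and a smaller $c$, this proves (\ref{eq:cdf}) for $x\le x_r$. For $x>x_r$, both $P(Z>x)$ and $\bar F(x)$ are at most $Ce^{-cx}\le Cn^{-1}e^{-cx/2}$ by (\ref{eq:moments}). In particular, $Z$ converges in distribution to $F$.

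We now split $L_w=EB(X,Z)$ according to the entry state. By (\ref{eq:Bupper}), (\ref{eq:moments}) and the Cauchy--Schwarz inequality, the old phases contribute at most $CP(Z>x_r)^{1/2}=o(1/n)$. From ladder state $k$, $X$ is distributed as $S_k$, and (\ref{eq:Bupper}) and (\ref{eq:steps}) give $nEB(S_k,x_k)\le C(1+x_k)^3$. Ladder states with $x_k\notin[a,b]$ therefore contribute at most $CP(Z\notin[a,b])^{1/2}$ to $nL_w$.

By the mean value theorem, $n\delta_j=1/\lambda(y_j)$ for some $y_j\in(x_{j-1},x_j)$. The function $1/\lambda$ is bounded and continuous on $(0,b]$, so $nv_k=\int_0^{x_k}1/\lambda+o(1)$ uniformly for $x_k\le b$. Use (\ref{eq:taylor}) on $[a,b]$, and then let $a\to0$ and $b\to\infty$. This gives
\[
nL_w\to\frac12E\Bigl(w(X)\int_0^X\frac{dx}{\lambda(x)}\Bigr)=\frac12\int_0^\infty\frac{W(x)}{\lambda(x)}\,dx ,
\]
as claimed. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

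\paragraph{The weights.}
The function $w(x)=|\tau'(x)|=f(x)/g(\tau(x))$ is positive and continuous. By (\ref{eq:density}), $f/F$ is of order $1/x$ at $0$, and $f/\bar F$ has a positive finite limit at $\infty$. The same holds for $G$. For $\tau^+$ it follows that $w$ is of order $\tau(x)/x$ at $0$ and of order $1$ at $\infty$. For $\tau^-$ it is of order $1/x$ at $0$ and of order $\tau(x)$ at $\infty$. So $w$ is a weight, and by symmetry so is $|(\tau^{-1})'|$.

\paragraph{The lower bound.}
Let $s=\pm1$ be the chosen sign. As in Young's inequality, put
\[
\varphi(x)=s\int_1^x\tau,\qquad \chi(y)=s\tau(1)+s\int_{\tau(1)}^y\tau^{-1},\qquad
\Gamma(x,y)=\varphi(x)+\chi(y)-sxy .
\]
Then $\varphi''=|\tau'|$ and $\chi''=|(\tau^{-1})'|$. The function $\Gamma(x,\tau(x))$ has derivative $0$ and vanishes at $x=1$, so it vanishes everywhere. Consequently
\begin{equation}\label{eq:young}
\Gamma(x,y)=B(x,\tau^{-1}(y))\ge0,\qquad sE(X\tau(X))=E\varphi(X)+E\chi(Y).
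\end{equation}
By (\ref{eq:product}), every composition with correlation $\rho$ satisfies
\begin{equation}\label{eq:split}
\begin{split}
s\,\sigma_X\sigma_Y(\rho_\infty^\pm-\rho)
={}&\bigl(E\varphi(X)-E\varphi(Z_X)\bigr)+\bigl(E\chi(Y)-E\chi(Z_Y)\bigr)\\
&+E\Gamma(Z_X,Z_Y).
\end{split}
\end{equation}
The lower bound follows from $\Gamma\ge0$ and part i) of Theorem~\ref{th:loss}.

\paragraph{The upper bound.}
Take the representations and the coupling described in the theorem, and let $n=\min(n_X,n_Y)$. By (\ref{eq:split}) and part ii) of Theorem~\ref{th:loss}, it suffices to prove $E\Gamma(Z_X,Z_Y)=o(1/n)$ for fixed $\theta$, and then to let $\theta\to0$.

Put $V=\tau^{-1}(Z_Y)$. For either sign, $V$ and $Z_X$ are non-decreasing functions of one uniform variable. Write $t=\tau^{-1}(y)$, so that $|dy|=w(t)\,dt$. By the integral formula for $B$, $\Gamma(Z_X,Z_Y)=B(Z_X,V)$ is the area of the random set
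\[
\Omega=\{(x,y):\ V<t<x<Z_X\ \text{ or }\ Z_X<x<t<V\}.
\]
This set lies in $[0,M]^2$, where $M=\max\{Z_X,Z_Y,\tau(Z_X),\tau^{-1}(Z_Y)\}$. The bounds on the weights imply that $\tau(x)$ and $\tau^{-1}(x)$ are at most $C(1+x+|\log x|)$. So (\ref{eq:moments}) gives $Ee^{cM}\le C$ for small $c$. With $R=\log^2n$, the part of $\Omega$ outside $[0,R]^2$ has expected area at most $E(M^2;M>R)=o(1/n)$.

For $t<x$, the monotone coupling gives
\[
P((x,y)\in\Omega)=\bigl(P(V<t)-P(Z_X\le x)\bigr)_+ .
\]
For $t>x$ the probability is $(P(Z_X<x)-P(V\le t))_+$. Now apply (\ref{eq:cdf}) to both marginals, noting that $F(t)$ equals $G(y)$ for $s=1$ and $1-G(y)$ for $s=-1$. In both cases,
\[
P((x,y)\in\Omega)\le\frac Cn\bigl(e^{-cx}+e^{-cy}\bigr)\,\one\Bigl\{|F(x)-F(t)|\le\frac{2C}n\Bigr\}.
\]
By (\ref{eq:density}) there is $\gamma\in(0,1)$ such that $(e^{-cx}f(x)^{-\gamma})^{1/(1-\gamma)}$ is integrable. H\"older's inequality then gives $\int_Ie^{-cx}dx\le C(\int_If)^\gamma$ for every interval $I\subset(0,\infty)$. For fixed $y$, the indicator restricts $x$ to an interval of probability $O(1/n)$. So the term with $e^{-cx}$ has integral $O(Rn^{-1-\gamma})$ over $[0,R]^2$. The term with $e^{-cy}$ is treated in the same way, integrating first over $y$. Hence $E\Gamma(Z_X,Z_Y)=o(1/n)$. \qed

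\section{Proof of Theorem~\ref{th:exp}}

We may assume that both means are $1$. Then $1-\rho=2-E(Z_XZ_Y)\ge2-\max\{EZ_X^2,EZ_Y^2\}$. It therefore suffices to bound $e_*=2-EZ^2$ from below for one representation of order at most $n$.

Use the grid of Lemma~\ref{le:ladder}. Define the random index $K$ by $Z=x_K$, take the $\xi_j$ independent of $K$, and put $\tilde X=S_K$. In the convex order, $\tilde X$ lies between $Z$ and $X$. Let $P_k=P(K\ge k)$ and $H(x)=P(Z>x)$. The sums below run over the at most $n$ indices $k\ge1$ with $P_k>0$. For these indices $\delta_k\le1$, because $Ee^{u\tilde X}\le Ee^{uX}<\infty$ for all $u<1$. Define
\[
h(x)=e^{-x}-E(Z-x)_+,\qquad \tilde h(x)=E(\tilde X-x)_+-E(Z-x)_+ .
\]
Then $0\le\tilde h\le h$, $h(0)=0$, $h'=H-e^{-x}$ almost everywhere, and
\[
2\int_0^\infty h=e_*,\qquad 2\int_0^\infty\tilde h=\sum_k\delta_k^2P_k .
\]

\paragraph{Step 1: a weighted bound for $\tilde h$.}
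We have
\[
\frac{e^{x_k/2}}{Ee^{S_k/2}}=\prod_{j\le k}e^{\delta_j/2}(1-\delta_j/2)\ge\prod_{j\le k}(1-\delta_j^2/4)\ge1-v_k/4 .
\]
With $b=P_k^{-1/2}\ge1$, the convex order gives
\[
E(e^{\tilde X/2};K\ge k)\le bP_k+E(e^{X/2}-b)_+=bP_k+1/b=2\sqrt{P_k}.
\]
Hence
\begin{equation}\label{eq:step1}
\int_0^\infty e^{x/2}\tilde h(x)\,dx=4\bigl(Ee^{\tilde X/2}-Ee^{Z/2}\bigr)\le E\bigl(v_Ke^{\tilde X/2}\bigr)\le2\sum_k\delta_k^2\sqrt{P_k}.
\end{equation}

\paragraph{Step 2: a lower bound for $\int\sqrt H$.}
For $x\ge0$ and all real $y$,
\[
e^{-y}\ge E(X-y)_+\ge E(Z-y)_+\ge E(Z-x)_++(x-y)H(x).
\]
The choice $y=x-1$ gives $H(x)\le e^{1-x}$. Put $t=e^xH(x)=1+e^xh'(x)$. The choice $y=x-\log t$ gives
\[
e^xh(x)\ge1-t+t\log t\ge(1-\sqrt t)^2 ,
\]
where we used $\log t\ge2-2/\sqrt t$. The conclusion also holds for $t=0$, since then $h(x)=e^{-x}$. Rearranging, $\sqrt H\ge e^{-x/2}+\frac12e^{x/2}(h'-h)$. Integrate over $[0,R]$, integrate the term with $h'$ by parts, and drop the non-negative boundary term. This gives
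\begin{equation}\label{eq:step2}
\sum_k\delta_k\sqrt{P_k}\ge2-2e^{-R/2}-\frac34I,\qquad I=\int_0^Re^{x/2}h(x)\,dx .
\end{equation}

\paragraph{Step 3: combination.}
Let $a=2/n$, and define $R>0$ by $e^{-R/2}=3a/4$. The function $2-\frac32ae^{x/2}\one\{x\le R\}$ is non-negative. Integrate it against $h\ge\tilde h$ and use (\ref{eq:step1}):
\[
e_*-\tfrac32aI\ge\sum_k\delta_k^2\bigl(P_k-3a\sqrt{P_k}\bigr).
\]
Eliminating $I$ by (\ref{eq:step2}) and writing $y_k=\delta_k\sqrt{P_k}$, we obtain
\[
e_*\ge4a-3a^2+\sum_k\bigl(y_k^2-2ay_k-3a\delta_ky_k\bigr).
\]
Since $\delta_k\le1$, the $k$th term is at least $-a^2-3a\delta_k\sqrt{P_k}$. Completing the square shows that it is also at least $-a^2(1+3\delta_k/2)^2\ge-a^2-6a^2\delta_k$. So it is at least $-a^2-3a\delta_k\min\{\sqrt{P_k},2a\}$. For $n\ge3$ we have $2a\le e^{1/2}$, and therefore
\[
\sum_k\delta_k\min\{\sqrt{P_k},2a\}\le\int_0^\infty\min\{e^{(1-x)/2},2a\}\,dx=2a\Bigl(3+2\log\frac1{2a}\Bigr).
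\]
Altogether,
\[
e_*\ge4a-a^2\Bigl(n+21+12\log\frac n4\Bigr)\ge\frac4n-\frac{48\log n+18}{n^2}.
\]

\paragraph{Step 4: comparison with (\ref{eq:buchholz}).}
The value $\rho^{+(n)}$ is attained with $n$ phases \cite[Section~5]{Bu21}. The numbers $b_n=4/(1-\rho^{+(n)})$ satisfy $b_1=4$ and $b_{n+1}=b_n+1+1/(b_n-1)$. This gives first $b_n=n+O(\log n)$ and then $b_n=n+\log n+O(1)$, which is the stated expansion. So (\ref{eq:buchholz}) reaches $1-\eps$ with $4/\eps-\log(1/\eps)+O(1)$ phases. By Step 3, the least possible order $n$ satisfies $4/\eps\le n+12\log n+O(1)$. Hence $n\ge4/\eps-12\log(1/\eps)-O(1)$. \qed

\section{Proof of Theorem~\ref{th:map}}

We use the notation of Appendix~\ref{app:main} with $G=F$. In this case $\tau^{-1}=\tau$.

\subsection{The upper bound}

Take the representation $(\mx\pi,\mx D)$ of order at most $n$ from Theorem~\ref{th:main}, with $\theta=\frac12$. It is the same for both marginals. Write the entry state as $i(U)$, where $U$ is uniform on $(0,1)$ and $q(u)=m(i(u))$ is non-decreasing. Let $u^*=u$ for $s=1$ and $u^*=1-u$ for $s=-1$. Theorem~\ref{th:main} gives
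\begin{equation}\label{eq:mapstart}
\bigl|E(X\tau(X))-E(q(U)q(U^*))\bigr|\le C/n .
\end{equation}

Let $K=\lceil\sqrt n\,\rceil$ and $j(u)=\lceil K/(1+q(u))\rceil\in\{1,\ldots,K\}$. Partition $(0,1)$ according to the pair $(j(u),j(1-u))$, and discard null sets. Since $j$ is monotone, this gives at most $2K$ intervals, and the map $u\mapsto u^*$ permutes them. Let $\bar q$ be the function obtained by averaging $q$ over each interval. We have
\[
0\le q(u)-\Bigl(\frac K{j(u)}-1\Bigr)\le\frac{(1+q(u))^2}K .
\]
So $E(q(U)-\bar q(U))^2\le E(1+Z)^4/K^2\le C/n$ by (\ref{eq:moments}). Averaging is an orthogonal projection that commutes with $u\mapsto u^*$. Hence
\begin{equation}\label{eq:merge}
\bigl|E(q(U)q(U^*))-E(\bar q(U)\bar q(U^*))\bigr|\le E(q(U)-\bar q(U))^2\le C/n .
\end{equation}

For an interval $\ell$ of the partition, let $\omega_\ell$ be its length and $\mx\pi_\ell$ the distribution of $i(U)$ given $U\in\ell$. Let $\mx D_0$ be block diagonal with one copy of $\mx D$ for each interval. Absorption in copy $\ell$ produces an arrival. With probability $1-1/n$ the next copy is $\ell^*$, and otherwise it is drawn from $\omega$. The chosen copy $\ell'$ is entered according to $\mx\pi_{\ell'}$. After unreachable states are deleted, this is an irreducible MAP with at most $2n\lceil\sqrt n\,\rceil$ states.

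The sequence of copies has stationary distribution $\omega$, because $\omega_{\ell^*}=\omega_\ell$. Since $\sum_\ell\omega_\ell\mx\pi_\ell=\mx\pi$, the marginal is exactly $F$. Two consecutive inter-arrival times have product moment
\[
(1-1/n)\,E(\bar q(U)\bar q(U^*))+E(X)^2/n .
\]
By (\ref{eq:mapstart}) and (\ref{eq:merge}), the autocorrelation is within $C/n$ of $\rho_\infty^\pm$. Now take $n=\lfloor(N/4)^{2/3}\rfloor$. The matrix $\mx D_0$ is acyclic whenever $\mx T$ is.

\subsection{The lower bound}

We first show that a chain with a concentrated absorption time cannot spend much time in a small set of states.

\begin{lemma}\label{le:local}
In any representation, let $X_A$ be the time spent in a set $A$ of transient states. For every transient state $i$ and every real $z$,
\[
\bigl(E_i(X_Ae^{-X})\bigr)^2\le2|A|\,E_i\bigl((X-z)^2e^{-X}\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $A\ne\emptyset$. Let $\gamma(j)=\sum_k\mu_{jk}(m(k)-m(j))^2$. By (\ref{eq:drift}), $m(J_t)+\min(t,X)$ is a square-integrable martingale with final value $X$. Hence $\Var_i(X)=E_i\int_0^X\gamma(J_t)\,dt$.

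For $b>0$ define $\zeta$ on $[0,\infty)$ by $\zeta(0)=0$ and
\[
\zeta'(x)=\max_{j\in A}\bigl(1-|x-m(j)|/b\bigr)_+ .
\]
Then $\zeta\le|A|b$. The derivative $\zeta'$ is non-negative, has Lipschitz constant $1/b$, and equals $1$ at $m(j)$ for $j\in A$. Taylor's formula and (\ref{eq:drift}) give
\[
\sum_k\mu_{jk}\bigl(\zeta(m(k))-\zeta(m(j))\bigr)\le-\one\{j\in A\}+\frac{\gamma(j)}{2b}.
\]
By Dynkin's formula, $E_iX_A\le|A|b+\Var_i(X)/(2b)$. Optimizing over $b$ yields
\begin{equation}\label{eq:localAS}
(E_iX_A)^2\le2|A|\Var_i(X)\le2|A|\,E_i(X-z)^2 .
\end{equation}
Now put $\psi(j)=E_je^{-X}$, with $\psi(0)=1$. Comparing path densities shows that $e^{-X}dP_i/\psi(i)$ is the law of the absorbing chain on the same states with rates $\mu_{jk}\psi(k)/\psi(j)$. Apply (\ref{eq:localAS}) to this chain and use $\psi(i)\le1$.
\end{proof}

Consider a MAP with at most $N$ states, marginal $F$ and autocorrelation $\rho$, and put $\eps=\sigma_X^2|\rho^\pm_\infty-\rho|$. Let $X^-,X,X^+$ be three consecutive inter-arrival times, and measure time from the start of $X$. Let $J_t$ be the phase process, and put $I=J_0$, $Z=m(I)$ and $V=\tau(X^+)$.

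By (\ref{eq:young}), $\eps=E\Gamma(X,X^+)$. The Markov property gives $E(XX^-)=E(ZX^-)$, so also $\eps=EB(X,Z)+E\Gamma(Z,X^-)$. Thus
\begin{equation}\label{eq:both}
EB(X,V)=\eps,\qquad 0<EB(X,Z)\le\eps .
\end{equation}

\paragraph{Step 1: a typical event.}
Let $p_0=P(1\le X\le2)>0$ and $\Delta=\Lambda\sqrt\eps$, where the constant $\Lambda$ is chosen below. We may assume $\Delta\le\frac12$, since otherwise $\eps$ is bounded below by a constant. Call a state $i$ \textit{good} if
\[
\tfrac12\le m(i)\le3\quad\text{and}\quad E_i\min\{1,(X-m(i))^2\}\le\Delta^2/2 .
\]
Let
\[
\mathcal E=\{1\le X\le2,\ |X-Z|\le\Delta,\ |X-V|\le\Delta,\ I\text{ is good}\}.
\]
By (\ref{eq:Blower}), (\ref{eq:both}) and Markov's inequality, $P(\mathcal E)\ge p_0-C/\Lambda^2$, where $C$ depends only on $F$. Fix $\Lambda$ so large that $P(\mathcal E)\ge p_0/2$.

A good state satisfies $P_i(|X-m(i)|\le\Delta)\ge\frac12$. Since $f$ is bounded, for every $y$ we get
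\begin{equation}\label{eq:anti}
P(I\text{ good},\ |Z-y|\le2\Delta)\le2P(|X-y|\le3\Delta)\le C\Delta .
\end{equation}

\paragraph{Step 2: the states compatible with an entry state.}
Let $\nu_j$ be the distribution of $\tau(X')$, where $X'$ is the time between the first two arrivals of the MAP started in phase $j$. Put $\beta=p_0/(4E(X))$ and
\[
A_i=\bigl\{j:\ \nu_j\bigl([m(i)-2\Delta,\,m(i)+2\Delta]\bigr)\ge\beta\bigr\}.
\]
These sets are small on average. Indeed, by (\ref{eq:anti}),
\begin{equation}\label{eq:few}
E(|A_I|;\,I\text{ good})\le\frac1\beta\sum_j\int P(I\text{ good},\,|Z-y|\le2\Delta)\,\nu_j(dy)\le CN\Delta .
\end{equation}
On $\{t<X\}$, the conditional distribution of $V$ given the history up to time $t$ is $\nu_{J_t}$. Let $X_{A_I}$ be the time spent in $A_I$ during $[0,X)$. Then
\[
E(X-X_{A_I};\,\mathcal E)\le\int_0^\infty P(t<X,\ J_t\notin A_I,\ |V-Z|\le2\Delta)\,dt\le\beta E(X)=\frac{p_0}4 .
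\]
Since $E(X;\mathcal E)\ge p_0/2$, it follows that $E(X_{A_I};\mathcal E)\ge p_0/4$.

\paragraph{Step 3: conclusion.}
For $z\in[\frac12,3]$ and $x\ge0$ we have $(x-z)^2e^{-x}\le C\min\{1,(x-z)^2\}$. Apply Lemma~\ref{le:local} to $\mx D_0$ with $z=m(i)$. For every good state $i$ it gives $E_i(X_{A_i}e^{-X})\le C\Delta\sqrt{|A_i|}$. Since $X\le2$ on $\mathcal E$, the Cauchy--Schwarz inequality and (\ref{eq:few}) yield
\[
\frac{p_0}{4e^2}\le E(X_{A_I}e^{-X};\,I\text{ good})\le C\Delta\,E(|A_I|;\,I\text{ good})^{1/2}\le C\sqrt{N\Delta^3}.
\]
Hence $\Delta\ge cN^{-1/3}$, which means $\eps\ge cN^{-2/3}$. \qed

\end{document}
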